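# Alias-Free Spectral Formulas for Reference Priors on Irregular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral approximations to reference priors for Gaussian random fields are computed on an auxiliary regular grid, and it has not been known what they should approximate when the sites are irregular. We find the large-sample form of the exact reference prior for noise-free data on Poisson designs, randomly perturbed grids and randomly incomplete grids. The sampling density may vary in space.

The main tool is a Szegő-type theorem for steep spectral densities $e^{-LV}$, where $V$ is analytic with regular growth and $L$ diverges more slowly than the diameter of the region, measured in site spacings. A Poisson or perturbed design of local density $\rho$ then acts as if it recorded, without aliasing, the set of frequencies of volume $(2\pi)^d\rho$ on which the spectral density is largest. For smooth identifiable families on compact parameter sets, this gives the information matrix and reference prior explicitly, together with normal limits for the restricted maximum likelihood estimator and the posterior.

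For the Matérn range in dimension at most three, the formula holds uniformly over all smoothness values bounded away from zero, including the Gaussian correlation. The range must be large relative to the spacing and sufficiently small relative to the region. For uniform Poisson or perturbed designs in the plane, the prior is an elementary function with no tuning constants. As the smoothness grows, no large auxiliary square grid of fixed spacing reproduces it.

**Running headline**: Reference Priors on Irregular Designs

## 1 Introduction

Reference priors are the best understood default priors for the covariance parameters of Gaussian random fields. They were derived by Berger, De Oliveira and Sansó (2001) and extended to several correlation parameters by Paulo (2005). Muré (2021) proved posterior propriety for smooth isotropic correlations. These priors are functions of the Fisher information, so each evaluation requires the inverse of the correlation matrix of the data. That matrix is nearly singular when the field is smooth and its range spans many sites.

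De Oliveira and Han (2023) proposed to replace the sampling design by an auxiliary regular grid. The prior then becomes the standard deviation, over a square of frequencies, of the derivative of the log aliased spectral density. Han and De Oliveira (2024) extended the construction to unknown smoothness. The first of these works examined three irregular designs: an incomplete grid, a perturbed grid and a uniform sample. It found that the grid must be tuned, and that the agreement is weaker for smoother fields and more irregular designs. Its authors doubted that a convergence theorem holds. This raises the question we study: which frequencies does an irregular design record?

For a complete grid the answer is the formula of Whittle (1954), which rests on Szegő's theorem (Grenander and Szegő, 1958). Much less is explicit for other designs. Under increasing-domain asymptotics, Mardia and Marshall (1984) proved asymptotic normality of likelihood estimators, and Bachoc (2014) showed that the normalized information converges on perturbed grids. In both works the information is expressed through traces of large matrices. Fuentes (2007) and Matsuda and Yajima (2009) developed spectral pseudo-likelihoods for irregular sites, but these do not give the information in the exact likelihood. De Oliveira and Han (2022) studied that information numerically.

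Under fixed-domain asymptotics, the most complete theory we know of is that of Castruccio (2026). It gives a Whittle formula on grids and periodic designs. On irregular designs it gives exact constants for two special kinds of parameters and orders of magnitude for the others. It excludes separable models and spectral densities that decay faster than every power. The Gaussian correlation has been studied with measurement error on a fixed domain (Qaqish, Banerjee and Li, 2026), and at a fixed design as the range diverges (Barthelmé and Usevich, 2021).

In this work we obtain a Whittle formula for random versions of all three irregular designs. The data are noise-free, and the range lies between the site spacing and the size of the region.

- Theorem 1 identifies the recorded frequencies when the spectral density is steep. For isotropic fields on Poisson designs or perturbed grids of constant density, they fill a ball and are not aliased.
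- Theorem 2 gives, in the same regime, the information matrix, the reference prior and the limit of the posterior for families with several parameters.
- Theorem 3 shows that, for the Matérn range in dimension $d\le3$, one formula is valid at every smoothness bounded away from zero.

In the plane, for a Poisson or perturbed design with $n$ sites and constant density $\rho$, the last result reads
$$
\pi^{\rm R}(\vartheta)\sim\frac{2(\nu+1)\sqrt n}{\vartheta}\left\{\frac1{1+u}-\frac{\log^2(1+u)}{u^2}\right\}^{1/2},\qquad u=\frac{\pi\rho\vartheta^2}{\nu}.\tag{1.1}
$$
It requires that $\vartheta\to\infty$ and that $\vartheta\min(\vartheta,\sqrt\nu)$ be of smaller order than the diameter of the region, with lengths measured in site spacings.

Several of the underlying ideas have precedents. Debye (1912) replaced the frequency cell of a lattice by a ball of equal volume as a physical approximation. Shapiro and Silverman (1960) showed that Poisson sampling makes a spectrum identifiable. The volume $(2\pi)^d\rho$, and the dimension counts that we use, come from Landau (1967). Deterministic sets that sample or determine all spectra below this volume were constructed by Olevskii and Ulanovskii (2008), Matei and Meyer (2010) and Bertolini et al. (2026). Ghosh (2015) studied related completeness questions for random sets. We know of no earlier result that derives the information in a spatial likelihood from these ideas.

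### 1.1 The Designs and Random Field Model

Let $\Gamma\subset\mathbb R^d$ be a lattice whose cells have volume one, and let $\Gamma^*=\{\gamma:\gamma^\top z\in2\pi\mathbb Z\text{ for all }z\in\Gamma\}$. Let $\Lambda$ be one of the following:

- **(D1)** a Poisson process of unit intensity;
- **(D2)** the perturbed grid $\{z+\xi_z:z\in\Gamma\}$, where the $\xi_z$ are i.i.d. with a bounded, compactly supported density;
- **(D3)** the grid $\Gamma$.

Attach independent uniform marks $U_s\in(0,1)$ to the points of $\Lambda$. Let $\mathcal D$ be a non-empty bounded open set whose boundary has measure zero, and let $\rho:\overline{\mathcal D}\to(0,1]$ be continuous. The *sampling design* is
$$
\mathcal S_N=\{s\in\Lambda\cap N\mathcal D:U_s\le\rho(s/N)\},\qquad n=|\mathcal S_N|,
$$
and all limits are taken as $N\to\infty$. Almost surely, $n\sim N^d\int_{\mathcal D}\rho$. Under (D1) the sites are i.i.d. given $n$. Under (D3) they form an incomplete grid, or a complete one if $\rho\equiv1$.

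Given the design, the data are $\boldsymbol z\sim{\rm N}(X\beta,\sigma^2\Sigma_\theta)$. Here $X$ is any $n\times p$ matrix of fixed rank $p$, and $\Sigma_\theta$ is the correlation matrix of a stationary field with spectral density $f_\theta>0$. The main example is the Matérn family with range $\vartheta$ and smoothness $\nu$,
$$
f_\vartheta(\omega)\propto(1+|\omega|^2/\kappa^2)^{-a},\qquad \kappa=2\sqrt\nu/\vartheta,\qquad a=\nu+d/2.\tag{1.2}
$$
The value $\nu=\infty$ denotes the Gaussian correlation $\exp(-r^2/\vartheta^2)$, for which $f_\vartheta(\omega)\propto\exp(-\vartheta^2|\omega|^2/4)$.

## 2 Reference Priors

Let $m=n-p$, let the columns of $W$ be an orthonormal basis of the null space of $X^\top$, and put $\Sigma^W_\theta=W^\top\Sigma_\theta W$ and $y=W^\top\boldsymbol z$. Up to a constant, the log integrated likelihood of $\theta\in\mathbb R^q$ is
$$
\ell(\theta)=-\tfrac12\log|\Sigma_\theta^W|-\tfrac m2\log\{y^\top(\Sigma_\theta^W)^{-1}y\}.\tag{2.1}
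$$
This is also the log density of $y/|y|$. Its maximizer is the restricted maximum likelihood (REML) estimator.

For a function $h$ of frequency, define
$$
\Sigma[h]=\Big(\int e^{{\rm i}\omega^\top(s-s')}h(\omega)f(\omega)\,d\omega\Big)_{s,s'\in\mathcal S_N},\qquad T[h]=(W^\top\Sigma[1]W)^{-1}W^\top\Sigma[h]W.
$$
The reference prior is $\pi^{\rm R}(\theta)/\sigma^2$ (Berger et al., 2001; Paulo, 2005), where
$$
\pi^{\rm R}(\theta)=|I_N(\theta)|^{1/2},\qquad (I_N)_{ij}={\rm tr}(T_iT_j)-\frac{{\rm tr}\,T_i\;{\rm tr}\,T_j}{m},\qquad T_i=T[\partial_i\log f_\theta].\tag{2.2}
$$
The matrix $I_N/2$ is the information about $\theta$ in $y$ when $\sigma^2$ is unknown. Neither (2.1) nor (2.2) changes if $f_\theta$ is multiplied by a positive function of $\theta$, so we ignore normalizing constants.

For constant mean and $d=2$, the approximate reference prior of De Oliveira and Han (2023) is
$$
\pi^{\rm AR}(\vartheta)\propto\Big[{\rm var}\Big\{\partial_\vartheta\log\sum_l f_\vartheta(\omega+2\pi l/\Delta)\Big\}\Big]^{1/2}.\tag{2.3}
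$$
Here $\omega$ is uniform over the non-zero Fourier frequencies in $[-\pi/\Delta,\pi/\Delta]^2$ of an $M_1\times M_2$ grid. The index $l$ runs over a fixed finite square of $\mathbb Z^2$ centered at the origin.

## 3 Spectral Approximation on Irregular Designs

Consider spectral densities $f=\exp(-L_NV_N)$, with $V_N$ continuous and even, under the following assumptions.

- **(A1)** $L_N\to\infty$ and $L_N/N\to0$.
- **(A2)** $V_N$ converges locally uniformly to a real-analytic function $V$. There are constants $\alpha\in(0,1)$, $c_0>0$ and $K_0>1$ such that, for all $N$,
$$
V_N(\omega)-V_N(\omega')\ge c_0\log|\omega|\quad\text{whenever }|\omega|\ge K_0\text{ and }|\omega'|\le|\omega|^\alpha .
$$

For the Gaussian correlation, (A1) says that $1\ll\vartheta\ll\sqrt N$.

Define the set of *available frequencies* by $\mathcal Z=\mathbb R^d$ under (D1) and (D2). Under (D3), let
$$
\mathcal Z=\{\omega:V(\omega)<V(\omega+\gamma)\text{ for all }\gamma\in\Gamma^*\setminus\{0\}\}.
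$$
This set retains the most powerful member of almost every class of aliases. Put
$$
\tau(v)=(2\pi)^{-d}\,|\{\omega\in\mathcal Z:V(\omega)<v\}|,\qquad \Omega_t=\{\omega\in\mathcal Z:\tau(V(\omega))<t\}.
$$
The level sets of $V$ are null, so $\tau$ is continuous. Hence, for $t\le1$, $\Omega_t$ is the subset of $\mathcal Z$ of volume $(2\pi)^dt$ on which $V$ is smallest.

The *spectral law* $\mu$ is obtained by drawing $x\in\mathcal D$ with density proportional to $\rho$, and then drawing $\omega$ uniformly from $\Omega_{\rho(x)}$. That is,
$$
\mu(E)=\frac{\int_{\mathcal D}|E\cap\Omega_{\rho(x)}|\,dx}{(2\pi)^d\int_{\mathcal D}\rho(x)\,dx}.\tag{3.1}
$$

**Theorem 1 (Spectral Approximation).** *Under (D1), (D2) or (D3), almost every realization of the design has the following property. Suppose that (A1) and (A2) hold. Let $h_{1,N},\dots,h_{k,N}$ be real continuous functions that are bounded in modulus by a fixed polynomial and converge locally uniformly to $h_1,\dots,h_k$. Then*
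$$
\frac1n\,{\rm tr}\big(T[h_{1,N}]\cdots T[h_{k,N}]\big)\longrightarrow\int h_1\cdots h_k\,d\mu .
$$
*In particular, the empirical distribution of the eigenvalues of $T[h_{1,N}]$ converges to the law of $h_1$ under $\mu$. The same holds along any subsequence of values of $N$.*

*Proof.* See the Appendix.

**Discussion.** For a complete grid, $\mu$ is uniform on $\mathcal Z$, as Whittle's formula suggests. Under (D1) and (D2) no lattice appears in the limit. If $V$ increases with $|\omega|$, each $\Omega_t$ is a ball, and a varying sampling density produces a mixture of balls. For anisotropic fields the recorded region adapts its shape to the spectrum.

The limit under (D2) does not depend on the size of the perturbation. Any fixed amount of jitter separates a frequency from its aliases at a cost that does not grow with $L_N$, whereas the ratio of their powers is exponential in $L_N$.

## 4 Limits of Reference Priors

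Let $f_\theta=\exp(-L_NV_{N,\theta})$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^q$ with non-empty interior. We make two further assumptions.

- **(A3)** $V_{N,\theta}$ is three times continuously differentiable in $\theta$, with derivatives bounded by a fixed polynomial in $|\omega|$. The functions $V_{N,\theta}$ and $\nabla_\theta V_{N,\theta}$ are continuous and converge locally uniformly on $\Theta\times\mathbb R^d$ to $V_\theta$ and $\nabla_\theta V_\theta$. Assumption (A2) holds with constants free of $\theta$.
- **(A4)** Each $V_\theta$ has its unique minimum at the origin. None of the functions $V_\theta-V_{\theta'}$ with $\theta\neq\theta'$, or $u^\top\nabla_\theta V_\theta$ with $u\ne0$, is constant on a neighborhood of the origin.

Let $\mu_\theta$ be the spectral law of $V_\theta$, and define
$$
J(\theta)={\rm cov}_{\mu_\theta}(\nabla_\theta V_\theta),\qquad\pi^{\rm S}(\theta)=|J(\theta)|^{1/2}.
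$$

**Theorem 2 (Information, Prior and Posterior).** *Assume (A1), (A3) and (A4). For almost every design of type (D1), (D2) or (D3), the following hold.*

*(a) $I_N(\theta)/(nL_N^2)\to J(\theta)$ uniformly on $\Theta$, and $J$ is continuous and positive definite. After normalization on $\Theta$, $\pi^{\rm R}$ converges uniformly to $\pi^{\rm S}$.*

*(b) Let the true value $\theta_0$ be interior to $\Theta$, and let $\hat\theta$ maximize (2.1) over $\Theta$. Then*
$$
L_N\sqrt n\,(\hat\theta-\theta_0)\xrightarrow{d}{\rm N}\big(0,2J(\theta_0)^{-1}\big).
$$
*Under either $\pi^{\rm R}$ or $\pi^{\rm S}$ on $\Theta$, the total variation distance between the posterior of $L_N\sqrt n(\theta-\hat\theta)$ and this normal law tends to zero in probability.*

*Proof.* See the Appendix.

The assumptions cover the following families in every dimension, with $\Theta$ a compact box in the positive orthant. In each case one may take $\alpha=1/(2d)$.

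| Family | Parameters | $L_N$ | $V_\theta(\omega)$ |
|---|---|---|---|
| Gaussian, $d$ ranges | $\vartheta_j=2\sqrt{L_N}\,\theta_j$ | any | $\sum_j\theta_j^2\omega_j^2$ |
| Separable Matérn, $d$ ranges | $\vartheta_j=\sqrt\nu\,\theta_j$ | $\nu+1/2$ | $\sum_j\log(1+\theta_j^2\omega_j^2/4)$ |
| Matérn, range and smoothness | $\vartheta=\sqrt{L_N}\,\theta_1,\ \nu=L_N\theta_2$ | any | $\theta_2\log\{1+\theta_1^2\,\omega^\top\omega/(4\theta_2)\}$ |

In the two Matérn rows, (A1) requires the smoothness to grow. For the isotropic range parameter this requirement can be removed. In the next result, $\mu$ is the spectral law of $V(\omega)=|\omega|^2$, so it depends on neither $\vartheta$ nor $\nu$.

**Theorem 3 (The Matérn Range at Every Smoothness).** *Let $d\le3$ and $\nu_0>0$. For almost every design of type (D1), (D2) or (D3), and for all sequences $\nu=\nu_N\in[\nu_0,\infty]$ and $\vartheta=\vartheta_N$ such that*
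$$
\vartheta\to\infty,\qquad\vartheta\min(\vartheta,\sqrt\nu)/N\to0,\tag{4.1}
$$
*the reference prior (2.2) of the range, with $\nu$ known, satisfies*
$$
\frac{\pi^{\rm R}(\vartheta)^2}{n\,{\rm var}_\mu(\partial_\vartheta\log f_\vartheta)}\longrightarrow1 .
$$

*Proof.* See the Appendix.

**Corollary 1 (Closed Form in the Plane).** *Let $d=2$ and let $\rho$ be constant. Assume (D1), (D2), or (D3) with $\Gamma=\mathbb Z^2$ and $\rho\le\pi/4$. Under the conditions of Theorem 3, (1.1) holds almost surely. For $\nu=\infty$ its right side is to be read as $\pi\rho\vartheta\sqrt{n/3}$.*

*Proof.* The law $\mu$ is uniform on the disc $|\omega|^2<4\pi\rho$, which lies in $[-\pi,\pi]^2$ when $\rho\le\pi/4$. Hence $U=|\omega|^2/(4\pi\rho)$ is uniform on $(0,1)$. Up to an additive constant, $\partial_\vartheta\log f_\vartheta$ equals $2(\nu+1)/\{\vartheta(1+uU)\}$, or $-2\pi\rho\vartheta U$ if $\nu=\infty$. Taking variances gives the result. ∎

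For finite $\nu$ the right side of (1.1) is $O(\vartheta)$ at zero and $O(\vartheta^{-2})$ at infinity, so it defines a proper prior. Its tail is that of the planar penalized complexity prior of Fuglstad et al. (2019).

**Corollary 2 (Auxiliary Grids).** *For the designs of Corollary 1, let $\nu\to\infty$ with $\nu=o(N)$. Normalize all priors on $[\theta_1\sqrt\nu,\theta_2\sqrt\nu]$, where $0<\theta_1<\theta_2$. Almost surely, the total variation distance between $\pi^{\rm R}$ and (1.1) tends to zero. For every fixed $\Delta>0$, with $M_1,M_2\to\infty$, the distance between $\pi^{\rm R}$ and (2.3) has a positive limit.*

*Proof.* Theorem 3 holds for all sequences simultaneously, so the convergence is uniform on this interval. This proves the first claim.

Put $z=\kappa^2$, and let $H_A(z)$ be the variance of $(z+|\omega|^2)^{-1}$ when $\omega$ is uniform on $A$. The exact prior is asymptotically proportional to $\vartheta^{-1}zH_A(z)^{1/2}$ with $A$ the disc. As $\nu\to\infty$, the term $l=0$ dominates (2.3) locally uniformly inside the square. So $\pi^{\rm AR}$ has the same limiting form with $A=[-\pi/\Delta,\pi/\Delta]^2$.

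If the normalized limits agreed, the two analytic functions $H_A$ would be proportional on $(0,\infty)$. As $z\to0$,
$$
H_A(z)=\frac{\pi}{|A|z}-\frac{\pi^2}{|A|^2}\log^2z+O(|\log z|).
$$
The areas would therefore be equal, and the constant of proportionality would be one. As $z\to\infty$, $z^4H_A(z)\to{\rm var}_A(|\omega|^2)$. This variance is $2\pi^2/15$ times as large for a square as for a disc of equal area, a contradiction. ∎

**Discussion.** When $\nu$ stays bounded, the leading term in Theorem 3 comes from frequencies near the origin and does not depend on the shape of the recorded region. The shape matters when $\vartheta$ is of order $\sqrt\nu$ or smaller. This is consistent with the finding of De Oliveira and Han (2023) that auxiliary grids work best for rough fields.

## 5 Example

Consider the planar Gaussian correlation $\exp(-r_1^2/\vartheta_1^2-r_2^2/\vartheta_2^2)$, with comparable ranges satisfying $1\ll\vartheta_j\ll\sqrt N$. Take a design of type (D1) or (D2) with constant density $\rho$. The spectral law is uniform on the ellipse
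$$
\vartheta_1^2\omega_1^2+\vartheta_2^2\omega_2^2<4\pi\rho\,\vartheta_1\vartheta_2 .
$$
On a disc of radius $R$, the variables $\omega_1^2$ and $\omega_2^2$ have variance $R^4/16$ and covariance $-R^4/48$. By Theorem 2, the reference prior is asymptotically proportional to $\vartheta_1\vartheta_2$. The REML estimator of $(\log\vartheta_1,\log\vartheta_2)$ has asymptotic covariance matrix
$$
\frac{3}{n(\pi\rho\,\vartheta_1\vartheta_2)^2}\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$
Thus the two ranges are estimated with equal relative precision, even when they differ. On the complete grid $\mathbb Z^2$, the same theorem gives asymptotically independent estimators with variances $90/(n\pi^4\vartheta_j^4)$.

In the isotropic model with $\rho=1$, the complete square grid carries asymptotically $2\pi^2/15\approx1.32$ times as much information about the range as a Poisson design. Any fixed perturbation of type (D2) removes this advantage in the limit.

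## 6 Conclusions

For steep spectral densities, the information in the irregular designs studied here is a variance over an explicit set of frequencies. That set is determined by the local sampling density and the shape of the spectrum, and also by the lattice in the case of incomplete grids. The resulting priors and standard errors need no large matrix and no tuning. For the Matérn range in dimension at most three, the formula for the prior holds from rough fields to the Gaussian limit.

The results are asymptotic, and we have obtained no rate of convergence. They do not describe ranges comparable to the site spacing or to the region. In particular, the propriety of (1.1) implies nothing about the propriety of the exact prior on $(0,\infty)$. Models with a nugget are not covered.

## Appendix: Proofs of the Main Results

We write $L$ for $L_N$ and $B_R$ for the ball of radius $R$ about the origin. The letters $c$ and $C$ denote positive constants. A *Jordan set* is a bounded set with null boundary. Put $\Lambda_t=\{s\in\Lambda:U_s\le t\}$.

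For a finite set $S$ and weights $w\in\mathbb C^S$, let $\hat w(\omega)=\sum_sw_se^{{\rm i}\omega^\top s}$. Let $P_S$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the functions $\sqrt f\,\hat w$, and put $P=P_{\mathcal S_N}$. We identify functions with multiplication operators. Traces of products of the $T[h]$ are those of the compressions of the $h$ to the subspace $X^\top w=0$, up to complex conjugation, and we identify the two. Adding $j$ points to $S$ increases ${\rm tr}(P_S1_E)$ by an amount between $0$ and $j$.

If $F(x)=\int e^{{\rm i}\omega^\top x}\varphi(\omega)d\omega$, we call $\varphi$ the *spectrum* of $F$ and write $\|F\|_f^2=\int|\varphi|^2/f$. By the Cauchy–Schwarz inequality,
$$
\Big|\sum_sw_sF(s)\Big|^2\le\|F\|_f^2\int f|\hat w|^2.\tag{A.1}
$$
A *Lagrange function* for $s\in S$ equals one at $s$ and vanishes on the rest of $S$.

We use two standard results. The first is the Ingham–Kahane inequality (Komornik and Loreti, 2005, Chapter 8). If the points of $S$ are at least $\delta\le1$ apart, then for every unit cube $Q$,
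$$
\int_{B_{C_0/\delta}}|\hat w|^2\ge c\delta^{-d}\|w\|^2,\qquad\int_Q|\hat w|^2\le C\delta^{-d}\|w\|^2,\tag{A.2}
$$
with constants depending only on $d$. By duality, each $s\in S$ has a Lagrange function whose spectrum is supported in $B_{C_0/\delta}$ and has $L^1$ and $L^2$ norms at most $C$.

For any choice of Lagrange functions $F_s$, (A.1) bounds the diagonal entries of the inverse covariance matrix of $S$ by $\|F_s\|_f^2$. Together with (A.2) this gives
$$
{\rm tr}(P_S1_E)\le C\delta^{-d}\,|S|\,\max_s\|F_s\|_f^2\sum_Q\sup_{Q\cap E}f,\tag{A.3}
$$
where $Q$ runs over the unit cubes of the integer grid.

The second result is the multiparameter ergodic theorem. Suppose a non-negative quantity is attached to each point of $\Lambda$, or each cell of $\Gamma$, by a rule that commutes with translations in $\Gamma$. If its mean total per cell is $e<\infty$, then almost surely its total over $NA$ is $(e|A|+o(1))N^d$ for every Jordan set $A$. We use only countably many such rules, and none depends on the covariance model. One null set of designs therefore serves for all models and all subsequences.

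**Lemma 1.** *Under (A1) and (A2), ${\rm tr}\{P(1+|\omega|)^b\}=O(n)$ for every integer $b\ge1$. Consequently, if $h$ is bounded by a fixed polynomial, its compression has operator norm $O(n^\varepsilon)$ for every $\varepsilon>0$. These bounds depend on $V_N$ only through $\alpha$, $c_0$ and $K_0$.*

*Proof.* We may decrease $\alpha$ to a rational value. Fix an integer $j>2b/\alpha$. For $K$ a large power of two, call $s\in\Lambda$ *$K$-crowded* if another point lies within $K^{-j}$ of it, or if at least $j$ others lie within $\delta=K^{-\alpha/2}$.

Under (D1) and (D2) the product densities of each order are bounded, and under (D3) no point is crowded. So the mean number of $K$-crowded points per cell is $O(K^{-j\alpha/2})$. The ergodic theorem gives
$$
\sum_KK^b\,\#\{K\text{-crowded sites of }\mathcal S_N\}=O(n).\tag{A.4}
$$

Let $S$ be the set of sites that are not $K$-crowded. Greedy coloring splits $S$ into $j$ classes, each $\delta$-separated. Fix $s\in S$. From each class remove the points within $\delta$ of $s$, adjoin $s$, and take the Lagrange function for $s$ given by (A.2). Multiply these $j$ functions together. For each of the fewer than $j$ other points $s'$ within $\delta$ of $s$, multiply also by
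$$
\frac{e^{{\rm i}u^\top(x-s')}-1}{e^{{\rm i}|s-s'|}-1},\qquad u=\frac{s-s'}{|s-s'|}.
$$
The product is a Lagrange function for $s$ in $S$. Its spectrum has $L^2$ norm at most $CK^{j^2}$ and is supported within radius $j(C_0K^{\alpha/2}+1)\le K^\alpha$.

The set $S$ is $K^{-j}$-separated. So (A.3) and (A2) give, for large $L$,
$$
{\rm tr}(P_S1_{\{|\omega|>K\}})\le CnK^{2j^2+jd+d-c_0L}\le CnK^{-b-1}.
$$
Restore the crowded sites, multiply by $K^b$, and sum over $K$ using (A.4). This proves the first claim.

By Jensen's inequality, the Schatten norms of the compression satisfy
$$
\|T[h]\|_k^k\le{\rm tr}(P|h|^k).\tag{A.5}
$$
Taking $k$ large proves the second claim. ∎

Define
$$
M_N(E)=N^{-d}{\rm tr}(P1_E),\qquad D_N(E)=N^{-d}{\rm tr}(P1_EP1_{E^c}),\qquad\Phi(t)=\int_{\mathcal D}\min\{\rho(x),t\}dx.
$$
In terms of the kernel of $P$, we have $N^dD_N(E)=\iint_{E\times E^c}|P(\omega,\omega')|^2$. Hence $D_N\le M_N$, and both $D_N(E\cup E')$ and $D_N(E\setminus E')$ are at most $D_N(E)+D_N(E')$.

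Let $r(E)=(2\pi)^{-d}|E|$ under (D1) and (D2). Under (D3), replace $|E|$ by the volume of the image of $E$ in $\mathbb R^d/\Gamma^*$. The sets $\{V=V(\cdot+\gamma)\}$ with $\gamma\neq0$ are null, because $V$ is analytic and tends to infinity. So under (D3), $\mathcal Z$ is a Jordan set and a fundamental domain up to a null set. In all cases $A_v=\{V<v\}$ is a Jordan set with $r(A_v)=\tau(v)$.

**Lemma 2.** *Under (A1) and (A2), $M_N(E)+D_N(E)\le\Phi(r(E))+o(1)$ for every Jordan set $E$.*

*Proof.* We first prove an approximation result. Let $\Omega$ be compact, let $\varepsilon>0$, and let $Q$ be a cube of large side $R$. We claim that there is a space $\mathcal T_Q$ of dimension at most $\{(2\pi)^{-d}|\Omega|+\varepsilon\}R^d$ that approximates every $e^{{\rm i}\omega^\top x}$, $\omega\in\Omega$, to within $e^{-cR}$ on $Q$.

Fix a small $\eta>0$ and put $k=\lfloor\eta^2R/4\rfloor$. Convolve the indicator of the concentric cube of side $(1+\eta)R$ with $k$ copies of the uniform density on $[-2/\eta,2/\eta]^d$. The result $\chi$ equals one on $Q$ and is supported in the concentric cube of side $(1+2\eta)R$. On that cube, the Fourier coefficient of $\chi(x)e^{{\rm i}\omega^\top x}$ at frequency $\xi$ has modulus at most
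$$
\prod_i\min\{1,(2|\xi_i-\omega_i|/\eta)^{-k}\}.
$$
Retain the frequencies within distance $\eta$ of $\Omega$ in the maximum norm. The omitted coefficients have total modulus $O(R^d2^{-k})$. For small $\eta$ the number retained is as claimed.

Apply this with $\Omega=\overline E$. Under (D3), first reduce $\overline E$ modulo $\Gamma^*$ into a closed fundamental cell, which does not change the exponentials at the sites.

Choose a rational $\delta>0$ so that, for large $N$, at most $\varepsilon N^d$ sites have a neighbor within $\delta$. Partition space into cubes $Q$ whose side is a small fixed multiple of $N$. Consider the weights $w$ that vanish at those sites and satisfy $\sum_{s\in Q}w_sF(s)=0$ for all $Q$ and all $F\in\mathcal T_Q$. They form a subspace of codimension at most
$$
\varepsilon N^d+\sum_Q\min\{|\mathcal S_N\cap Q|,\dim\mathcal T_Q\}\le\{\Phi(r(E))+C\varepsilon\}N^d.
$$
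The inequality follows from the ergodic theorem and the uniform continuity of $\rho$.

On this subspace, $\int_Ef|\hat w|^2\le ne^{CL-cN}\|w\|^2$. By (A.2), $\int f|\hat w|^2\ge e^{-CL}\|w\|^2$. Since $L=o(N)$, the ratio tends to zero. So all but $\{\Phi(r(E))+C\varepsilon\}N^d$ of the $n$ eigenvalues $\lambda_i\in[0,1]$ of $P1_EP$ on the range of $P$ are uniformly $o(1)$. Finally,
$$
N^d\{M_N(E)+D_N(E)\}=\sum_i(2\lambda_i-\lambda_i^2),
$$
and each term is at most one. ∎

The matching lower bound is where the randomness of the design is needed.

**Lemma 3.** *Let $\Omega$ be bounded and open, and let $t\le1$ satisfy $t<r(\Omega)$. Almost surely, every $s\in\Lambda_t$ has a Lagrange function in the infinite set $\Lambda_t$ whose spectrum is square integrable and supported in $\Omega$.*

*Proof.* Let $\mathcal E_x$ be the event that some $F$, with square integrable spectrum compactly supported in $\Omega$, vanishes on $\Lambda_t\setminus\{x\}$ but not at $x$. Given $s\ne x$, multiplication by $e^{{\rm i}u^\top(\cdot-s)}-1$ for a suitable small $u$ adds a zero at $s$ and preserves these properties. So $\mathcal E_x$ is unaffected by changing finitely many points. Kolmogorov's zero-one law gives $\Pr(\mathcal E_x)\in\{0,1\}$.

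Choose a compact $\Omega_0\subset\Omega$ with $r_0=(2\pi)^{-d}|\Omega_0|>t$. Under (D3), choose it to contain no two aliases. Give the functions with spectrum in $\Omega_0$ the $L^2(\mathbb R^d)$ norm, which under (D3) equals the $\ell^2(\Gamma)$ norm. The reproducing kernels $k_x$ of this space satisfy $\|k_x\|^2=r_0$.

Let $Q_S(x)$ be the squared norm of the projection of $k_x$ on the closed span of $\{k_s:s\in S\}$. It increases with $S$, and $\int Q_S\le|S|$. Under (D3), integrals over $x$ are to be read as sums over $\Gamma$. For any cube $A$,
$$
\int_AQ_{\Lambda_t\cap(x+B_R)}(x)\,dx\le|\Lambda_t\cap(A+B_R)|.
$$
Take expectations, divide by $|A|$, let $A$ expand, and then let $R\to\infty$. The average of ${\rm E}\,Q_{\Lambda_t}(x)$ over a cell is then at most $t<r_0$.

Hence, for some $x_0$, the residual of $k_{x_0}$ after projection is non-zero with positive probability. That residual vanishes on $\Lambda_t$ and not at $x_0$. Therefore $\Pr(\mathcal E_{x_0})=1$.

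Under (D3), $x_0\in\Gamma$, and translation invariance completes the proof. Under (D1) and (D2), $x_0\notin\Lambda_t$ almost surely, and a non-zero entire function vanishes only on a null subset of $\mathbb R^d$. By Fubini's theorem, $\Pr(\mathcal E_x)=1$ for almost every $x$.

It follows that, almost surely, $\mathcal E_s$ holds at every $s\in\Lambda_t$. Under (D1) this is the Mecke formula. Under (D2), each $z+\xi_z$ has a density and is independent of the other points, and $\mathcal E_x$ is determined by those other points. ∎

**Lemma 4.** *Under (A1) and (A2), $M_N(A_v)\to\Phi(\tau(v))$ and $D_N(A_v)\to0$ for every $v$.*

*Proof.* By Lemma 2 it suffices to bound $M_N(A_v)$ from below, and we may assume $\tau(v)>0$. Fix a rational $t\in(0,1]$ with $t<\tau(v)$. Choose a finite union $\Omega$ of open rational cubes with $r(\Omega)>t$ and $V\le v-3\eta$ on $\Omega$, for some $\eta>0$.

Let $S$ consist of the sites in $\mathcal S_N\cap\Lambda_t$ that have no neighbor within $\delta$, and have a Lagrange function as in Lemma 3 with $\|\varphi\|_2^2\le b$. Given $\varepsilon>0$, Lemma 3 and the ergodic theorem provide a rational $\delta$ and an integer $b$ such that $|S|\ge\{\Phi(t)-\varepsilon\}N^d$ for large $N$.

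For large $N$, these functions satisfy $\|F_s\|_f^2\le be^{L(v-2\eta)}$. By (A2), $\sum_Q\sup_{Q\setminus A_v}f\le Ce^{-L(v-\eta)}$. Thus (A.3) gives ${\rm tr}(P_S1_{A_v^c})=o(n)$, and
$$
{\rm tr}(P1_{A_v})\ge{\rm tr}(P_S1_{A_v})=|S|-o(n).
$$
Let $\varepsilon\to0$ and $t\uparrow\min\{\tau(v),1\}$. Since $\Phi$ is constant on $[1,\infty)$, the lower bound follows. ∎

**Proof of Theorem 1.** Choose $v_*$ with $\tau(v_*)=1$. The total mass of $M_N$ tends to $\Phi(1)$, so Lemma 4 gives $M_N(A_{v_*}^c)\to0$.

Under (D3) we also have $M_N(\mathcal Z^c)\to0$. To see this, cover the points of $\overline{A_{v_*}}$ that tie with an alias by an open Jordan set of small volume. Its mass is asymptotically small by Lemma 2. The rest of $\overline{A_{v_*}}\setminus\mathcal Z$ is compact. It is covered by finitely many balls, each of which has a translate by $\Gamma^*$ on which $V$ is smaller by a fixed amount. Since $|\hat w|$ is $\Gamma^*$-periodic, the integral of $f|\hat w|^2$ over each ball is at most $e^{-cL}\int f|\hat w|^2$.

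Now let $E$ have null boundary. Choose levels $\min V=v_0<\dots<v_l=v_*$ such that the numbers $\tau_j=\tau(v_j)$ have gaps at most $\varepsilon$. Put $E_j=E\cap\mathcal Z\cap(A_{v_{j+1}}\setminus A_{v_j})$ and $e_j=(2\pi)^{-d}|E_j|$. The function $\Phi$ is concave, with right derivative $\Phi'(t)=|\{x\in\mathcal D:\rho(x)>t\}|$. Lemma 2 for $A_{v_j}\cup E_j$ and Lemma 4 for $A_{v_j}$ give
$$
M_N(E_j)+D_N(E_j)\le\Phi(\tau_j+e_j)-\Phi(\tau_j)+o(1)\le\Phi'(\tau_j)e_j+o(1).
$$
By (3.1),
$$
\Phi(1)\mu(E)=(2\pi)^{-d}\int_{E\cap\mathcal Z}\Phi'(\tau(V(\omega)))\,d\omega.
$$
Since $\Phi'$ is monotone, $\sum_j\Phi'(\tau_j)e_j$ exceeds this by at most $\varepsilon|\mathcal D|$. Summing over $j$ and letting $\varepsilon\to0$, we obtain
$$
\limsup\{M_N(E)+D_N(E)\}\le\Phi(1)\mu(E).
$$
The same holds for $E^c$, while $M_N(E)+M_N(E^c)\to\Phi(1)$. Hence
$$
n^{-1}{\rm tr}(P1_E)\to\mu(E),\qquad\|(I-P)1_EP\|_2^2=N^dD_N(E)=o(n).
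$$

Let $g_1,\dots,g_k$ be finite linear combinations of indicators of cubes. By the second relation, the inner projections in ${\rm tr}(Pg_1P\cdots Pg_kP)$ can be removed at a cost of $o(n)$. By the first, this trace is then $n\int g_1\cdots g_k\,d\mu+o(n)$. Restricting to $X^\top w=0$ changes $P$ by rank $p$, and so changes the trace by $O(1)$.

Finally, by Lemma 1 we can choose the $g_j$ so that $\limsup n^{-1}{\rm tr}(P|h_{j,N}-g_j|^k)$ and $\int|h_j-g_j|^kd\mu$ are arbitrarily small. The trace formula follows from (A.5) and Hölder's inequality for Schatten norms. The statement about eigenvalues follows by the method of moments, since $\mu$ has compact support. ∎

**Proof of Theorem 2.** (a) If $\theta_N\to\theta$ along any subsequence, Theorem 1 gives $I_N(\theta_N)/(nL^2)\to J(\theta)$. This implies uniform convergence and continuity of $J$. Each $\mu_\theta$ has a positive density near the origin, so $J(\theta)$ is positive definite by (A4).

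(b) We differentiate with respect to $v=L(\theta-\theta_0)$. Let $A_i$, $A_{ij}$ and $A_{ijk}$ be the derivatives of $\Sigma^W_\theta$, multiplied on both sides by $(\Sigma^W_\theta)^{-1/2}$. They are compressions of polynomially bounded functions, so by Lemma 1 their norms are $O(n^\varepsilon)$ uniformly in $\theta$. It follows from (2.1) that all derivatives of $\ell$ of orders one to three are $O(n^{1+\varepsilon})$ for every $\varepsilon>0$, uniformly in $\theta$ and in the data.

*Near $\theta_0$.* Let $\xi$ be the standard normal vector obtained by whitening $y$ at the true parameter. Write $\langle A\rangle=\xi^\top A\xi/\xi^\top\xi$ and $\overline A={\rm tr}A/m$. At $\theta_0$,
$$
\tfrac2m\partial_i\ell=\langle A_i\rangle-\overline{A_i},
$$
$$
-\tfrac2m\partial_{ij}\ell=\overline{A_{ij}}-\langle A_{ij}\rangle+2\langle A_iA_j\rangle-\overline{A_iA_j}-\langle A_i\rangle\langle A_j\rangle .
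$$
We have $\langle A\rangle-\overline A=O_P(\|A\|/\sqrt m)$. By part (a), $-n^{-1}\nabla^2\ell\to J(\theta_0)/2$ in probability. The central limit theorem for Gaussian quadratic forms applies because $\|A_i\|=o(\sqrt n)$, and it gives $n^{-1/2}\nabla\ell\xrightarrow{d}{\rm N}(0,J(\theta_0)/2)$. The bound on third derivatives then yields, uniformly for $|v|\le n^{-1/6}$,
$$
\ell(\theta)-\ell(\theta_0)=v^\top\nabla\ell-\tfrac n4v^\top J(\theta_0)v\,\{1+o_P(1)\}.\tag{A.6}
$$

*Away from $\theta_0$.* Let $h=(V_{N,\theta}-V_{N,\theta_0})/|\theta-\theta_0|$. Let ${\rm E}_{\theta,w}$ denote the mean under the density proportional to $f_\theta|\hat w|^2$. Two applications of Jensen's inequality give
$$
-|v|\,{\rm E}_{\theta_0,w}h\ \le\ \log\frac{\int f_\theta|\hat w|^2}{\int f_{\theta_0}|\hat w|^2}\ \le\ -|v|\,{\rm E}_{\theta,w}h.\tag{A.7}
$$
Every sequence $\theta_N\ne\theta_0$ has a subsequence along which $\theta_N$ tends to some $\theta_*$ and $h$ converges locally uniformly. By (A4), the limit $h_*$ is not constant on any neighborhood of the origin. So there are $b_1<b_2$ with $\mu_{\theta_0}(h_*<b_1)>0$ and $\mu_{\theta_*}(h_*>b_2)>0$.

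By Theorem 1 there are two spaces of contrasts, each of dimension at least $cn$, with ${\rm E}_{\theta_0,w}h\le b_1$ on the first and ${\rm E}_{\theta_N,w}h\ge b_2$ on the second. Let $k=\lfloor cn\rfloor$. By (A.7) and the min-max principle, the $k$ largest eigenvalues of $(\Sigma_{\theta_0}^W)^{-1}\Sigma^W_\theta$ exceed the $k$ smallest by a factor of at least $e^{c|v|}$. Since the sequence was arbitrary, one $c>0$ serves for all $\theta\neq\theta_0$ when $N$ is large.

Diagonalize the two covariance matrices together, and take the ratio of the sums of squares of these two groups of coordinates. This statistic is a function of $y/|y|$. It has the $F_{k,k}$ distribution under $\theta_0$, and is stochastically at least $e^{c|v|}F_{k,k}$ under $\theta$. For $|v|\ge n^{-1/6}$, it gives a test whose two error probabilities are $O(e^{-cn^{2/3}})$. Because $e^{\ell(\theta)-\ell(\theta_0)}$ is the likelihood ratio of $y/|y|$,
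$$
\Pr_{\theta_0}\{\ell(\theta)-\ell(\theta_0)\ge-\sqrt n\}\le C(1+e^{\sqrt n})e^{-cn^{2/3}}.
$$
A net of mesh $n^{-2}$ in $v$ has polynomially many points. A union bound and the bound on first derivatives show that, with probability tending to one, $\ell(\theta)-\ell(\theta_0)\le1-\sqrt n$ throughout $|v|\ge n^{-1/6}$.

The maximizer therefore lies where (A.6) holds, which gives its normal limit. By part (a), both normalized priors converge uniformly to a positive continuous function. So the posterior mass of $|v|\ge n^{-1/6}$ tends to zero. Dominated convergence in (A.6), in the variable $\sqrt n\,v$, gives the limit in total variation. ∎

For Theorem 3 we need an inequality of the type of Madych and Potter (1985), with control of its dependence on the order.

**Lemma 5.** *Let $f=(1+|\omega|^2)^{-a}$ with $a\ge a_0>d/2$. If $\|F\|_f<\infty$ and $F$ has a zero in every cube of a grid of side $\eta$, then $\|F\|_{L^2}\le(C\eta)^a\|F\|_f$. The constant $C$ depends only on $d$ and $a_0$.*

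*Proof.* By scaling, it suffices to take $\eta=1$ and prove the bound with $|F|_a=(\int|\omega|^{2a}|\varphi|^2)^{1/2}$ in place of $\|F\|_f$. The Sobolev embedding gives
$$
[F]^2:=\sum_Q\sup_Q|F|^2\le C\int(1+|\omega|^2)^{a_0}|\varphi|^2.
$$
Write $F=F_1+F_2$, where $F_1$ contains the frequencies in $B_\varepsilon$. On each cube, $|F_1|\le\sup_Q|F_2|+\sqrt d\sup_Q|\nabla F_1|$. Hence $\|F_1\|_{L^2}\le[F_2]+C\varepsilon\|F_1\|_{L^2}$. For a small fixed $\varepsilon$ this gives $\|F\|_{L^2}\le3[F_2]\le C\varepsilon^{-a}|F|_a$. ∎

**Proof of Theorem 3.** Set $\kappa=\infty$ when $\nu=\infty$. By passing to subsequences, we may assume that $\kappa$ converges in $[0,\infty]$.

Suppose first that the limit is positive. Put
$$
L=\frac a{\kappa^2},\qquad V_N=\kappa^2\log\Big(1+\frac{|\omega|^2}{\kappa^2}\Big),\qquad h_N=\frac{\kappa^2|\omega|^2}{\kappa^2+|\omega|^2}.
$$
For $\nu=\infty$, put $L=\vartheta^2/4$ and $V_N=h_N=|\omega|^2$. Then $L\asymp\vartheta^2\asymp\vartheta\min(\vartheta,\sqrt\nu)$, so (A1) holds. The radial derivative of $V_N$ is at least $c/|\omega|$ for $|\omega|\ge1$, so (A2) holds with $\alpha=1/2$. The limit $V$ is strictly increasing in $|\omega|$, so its spectral law is $\mu$. Since $\partial_\vartheta\log f_\vartheta=-2Lh_N/\vartheta$ up to an additive constant, Theorem 1 gives the result.

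Suppose now that $\kappa\to0$. Change the unit of length so that $f=G^a$ with $G(\omega)=(1+|\omega|^2)^{-1}$. The region becomes $N'\mathcal D$ with $N'=\kappa N$, and (4.1) gives $a=o(N')$. If $\lambda_i$ are the eigenvalues of $T[G]$, then
$$
\Big(\frac{\vartheta}{2a}\Big)^2\pi^{\rm R}(\vartheta)^2=\sum_i\lambda_i^2-\frac1m\Big(\sum_i\lambda_i\Big)^2.
$$
Put $n'=(2\pi)^{-d}|N'\mathcal D|$, so that $n'\to\infty$ and $n'=o(n)$.

In the original units, the density of $\mu$ equals its maximum $|\mathcal D|/\{(2\pi)^d\Phi(1)\}$ near the origin. Since $d\le3$, it follows that
$$
n\int G(\omega/\kappa)^2d\mu\sim n'\int G^2,\qquad\Big\{\int G(\omega/\kappa)\,d\mu\Big\}^2=o(\kappa^d).
$$
It therefore suffices to show that
$$
\sum_i\lambda_i^2\sim n'\int G^2,\qquad\Big(\sum_i\lambda_i\Big)^2=o(nn').\tag{A.8}
$$

Let $k=\lceil a\rceil$. Let $\psi$ be the probability density on $[-4k,4k]^d$ with Fourier transform $\hat\psi(\xi)=\prod_j\{\sin(4\xi_j)/(4\xi_j)\}^k$. Write $\mathcal B=(-\pi/4,\pi/4)^d$. Since $1/\pi+\sqrt3/4<1$,
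$$
|\hat\psi(\xi)|(1+|\xi|)^a\le1\ \text{ off }\mathcal B,\qquad|\hat\psi(\xi)|(1+|\xi|)^a\le3^a\ \text{ everywhere}.\tag{A.9}
$$
We also use the elementary bound $f(\zeta)/f(\xi)\le(1+|\xi-\zeta|)^{2a}$.

*Upper bound.* Fix $\omega$, and consider $\Psi(\xi)=|\hat\psi(\xi-\zeta)|/\sqrt{f(\xi)}$. On $\zeta+\mathcal B$, the Hessian of $\log\Psi$ is at most $(a-16k/3)I$, which is negative definite. The gradient of $\log\hat\psi$ maps $\mathcal B$ onto $\mathbb R^d$. So we can choose $\zeta$ such that $\omega$ maximizes $\Psi$ over $\zeta+\mathcal B$. Outside that set, (A.9) gives $\Psi(\xi)\le\Psi(\zeta)$. Thus $\omega$ is a global maximizer.

Let $\mathcal D^+=N'\mathcal D+[-4k,4k]^d$, and define
$$
\psi_1(x)=\frac{\psi(x)e^{{\rm i}(\zeta-\omega)^\top x}}{\hat\psi(\omega-\zeta)},\qquad F(x)=e^{{\rm i}\omega^\top x}(1_{\mathcal D^+}*\psi_1)(x).
$$
Then $F(x)=e^{{\rm i}\omega^\top x}$ on $N'\mathcal D$. Its spectrum has modulus
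$$
(2\pi)^{-d}\,|\hat1_{\mathcal D^+}(\xi-\omega)|\,|\hat\psi(\xi-\zeta)|/\hat\psi(\omega-\zeta).
$$
The maximality of $\Psi(\omega)$ and Plancherel's theorem give $f(\omega)\|F\|_f^2\le(2\pi)^{-d}|\mathcal D^+|$. By (A.1), uniformly in $\omega$,
$$
P(\omega,\omega)=\sup_w\frac{f(\omega)|\hat w(\omega)|^2}{\int f|\hat w|^2}\le(2\pi)^{-d}|\mathcal D^+|=n'\{1+o(1)\}.
$$
Hence $\sum_i\lambda_i^2\le\{1+o(1)\}n'\int G^2$ by (A.5).

*Lower bound.* Fix $K>0$, a small $\varepsilon>0$, and a finite union of closed cubes $\mathcal D_0\subset\mathcal D$. Let $\chi_0$ be smooth, compactly supported in $\mathcal D$, and equal to one near $\mathcal D_0$. Put $\chi=\chi_0(\cdot/N')*\psi$. For large $N$, $\chi$ equals one on $N'\mathcal D_0$, and its support is at distance at least $cN'$ from the complement of $N'\mathcal D$. Young's inequality and (A.9) give $\|\chi F\|_f\le C3^a\|F\|_f$.

Tile space by cubes of a small fixed side $\eta$, and add a site to each empty cube contained in $N'\mathcal D$. Only $o(n')$ sites are added. Indeed, in the original units these cubes have side $\eta/\kappa\to\infty$, and an empty one contains no point of $\Lambda_t$ for a fixed rational $t\in(0,\min\rho]$. By the ergodic theorem, the limiting proportion of cells at distance more than $R$ from $\Lambda_t$ tends to zero as $R\to\infty$.

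Let $P'$ be the projection for the augmented design. If $F$ vanishes on that design, Lemma 5 applied to $\chi F$ gives
$$
\|F\|_{L^2(N'\mathcal D_0)}\le C(C\eta)^a\|F\|_f.\tag{A.10}
$$

By the eigenvalue count for space and frequency limiting (Landau, 1975), there is a subspace of $L^2(N'\mathcal D_0)$ of dimension $\{1-o(1)\}(2\pi)^{-d}|N'\mathcal D_0||B_K|$ on which
$$
\int_{B_K}|\hat w|^2\ge(1-\varepsilon)\int|\hat w|^2,\qquad\hat w(\omega)=\int w(x)e^{{\rm i}\omega^\top x}dx.
$$
For $w$ in this subspace put $g=\sqrt f\,\hat w$. Because $f$ decreases with $|\omega|$, at least a fraction $1-\varepsilon$ of $\|g\|^2$ lies in $B_K$, and $\|w\|\le C(1+K^2)^{a/2}\|g\|$.

By duality, $\|g-P'g\|$ is the supremum of $|\int wF|$ over all $F$ that vanish on the augmented design and have $\|F\|_f\le1$. By (A.10), this is at most $\varepsilon\|g\|$ for small $\eta$, uniformly in $a\ge\nu_0+d/2$. So $P'$ is injective on these functions $g$, and the Rayleigh quotient of $G$ on their image is at least $(1+K^2)^{-1}-3\varepsilon$.

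Removing the added sites and imposing $X^\top w=0$ costs $o(n')$ dimensions. Apply the min-max principle, and let $\varepsilon\to0$ and $\mathcal D_0\uparrow\mathcal D$. For each $\lambda\in(0,1)$ we obtain
$$
\liminf\ \#\{i:\lambda_i>\lambda\}/n'\ \ge\ |\{G>\lambda\}|.
$$

Together with the upper bound, this proves the first part of (A.8). It also shows that, for any $\varepsilon>0$ and small enough $\lambda$, eventually $\sum_{\lambda_i\le\lambda}\lambda_i^2\le\varepsilon n'$. Only $O(n')$ eigenvalues exceed $\lambda$, so $\sum_i\lambda_i\le O(n')+\sqrt{\varepsilon nn'}$. Since $n'=o(n)$, the second part of (A.8) follows. ∎
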